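\documentclass[a4paper,onecolumn,notitlepage,nofootinbib,pra,aps,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{\lvert #1\rangle}

\begin{document}

\title{Note on a Short Proof of Exact Universality for IQP Circuits with Hidden Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parameterized instantaneous quantum polynomial (IQP) circuits become universal generative models when some of their qubits are traced out: Kurkin, Shen, Pielawa, Wang and Dunjko proved that $n+1$ hidden qubits suffice to produce any distribution on $n$ bits exactly. We give a shorter proof. It consists of the few-line induction behind Walker's alias method and one explicit formula for the phases of the circuit. The proof needs only $n$ hidden qubits, which answers a question of those authors. Separately, we show that at least $n-1$ are necessary.
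\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Quantum circuit Born machines \cite{Liu,Benedetti} built from IQP circuits \cite{Shepherd,Bremner} have attracted attention because their training can be carried out on a classical computer \cite{Recio}. On $n$ qubits such a model misses some distributions over $\{0,1\}^n$, and Ref.~\cite{Recio} suggested adding qubits whose outcomes are discarded. Kurkin \emph{et al.}\ \cite[Theorem~1]{Note} showed that with $n+1$ of these hidden qubits every distribution is reached exactly.

Their proof, which also appears in Ref.~\cite{Kernel}, is to our knowledge the only one in the literature. It uses four lemmas to realize the target as a uniform mixture of distributions with at most two outcomes each. The view of hidden qubits as a uniform mixture is also used in Refs.~\cite{Slim,Lee,Bako}. Lee and Kim \cite[Proposition~1]{Lee} observe that universality is immediate if the mixture weights are free, but this requires preparing the hidden register in a state outside the IQP model.

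In this note, we keep from Ref.~\cite{Note} the idea of mixing two-outcome distributions and carry it out in two short steps. The first is the classical alias decomposition \cite{Walker,Kronmal}, which we prove in full. The second is the observation that $\pm\sqrt{t}\pm i\sqrt{1-t}$ has modulus one for every choice of signs. Section~\ref{s:prelims} fixes the model. Section~\ref{s:results} contains the proof, a comparison with the earlier one, and a lower bound. Section~\ref{s:discussion} discusses what remains open.

\section{Preliminaries}\label{s:prelims}

We write $x\cdot y$ for the inner product of bitstrings modulo $2$, and $\delta_x$ for the function equal to $1$ at $x$ and to $0$ elsewhere. The Hadamard layer is its own inverse and acts by $H^{\otimes n}\ket{b}=2^{-n/2}\sum_y(-1)^{b\cdot y}\ket{y}$.

\begin{definition}[IQP circuit with hidden units \cite{Recio,Note}]\label{def:iqp}
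An IQP circuit with $m$ hidden and $n$ visible qubits applies to $\ket{0}^{\otimes(m+n)}$ gates $\exp(i\alpha_gX^g)$, where $\alpha_g\in\mathbb{R}$, $g\in\{0,1\}^{m+n}$ and $X^g=\bigotimes_jX^{g_j}$. Its output distribution is that of a computational basis measurement of the last $n$ qubits.
\end{definition}

As usual, we specify such a circuit by a table of real phases $\theta_{x,y}$, with $x\in\{0,1\}^m$ and $y\in\{0,1\}^n$. The state before measurement is then
\begin{equation}\label{eq:state}
\ket{\Psi_\theta}=H^{\otimes(m+n)}\,\frac{1}{\sqrt{2^{m+n}}}\sum_{x,y}e^{i\theta_{x,y}}\ket{x}\ket{y},
\end{equation}
and we denote the output distribution by $q_\theta$. Indeed, $X=HZH$ gives Eq.~\eqref{eq:state} with $\theta_{x,y}=\sum_g\alpha_g(-1)^{g\cdot(x,y)}$, and every real table has an expansion of this form because the Hadamard matrix is invertible.

\section{Results}\label{s:results}

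\subsection{Exact universality}

The following lemma underlies Walker's alias method \cite{Walker,Kronmal}. The proof is the standard one; see, e.g., Ref.~\cite[Sec.~III.4]{Devroye}.

\begin{lemma}[Alias decomposition]\label{lem:alias}
Let $S$ be a nonempty finite set and let $w\colon S\to[0,\infty)$ have average $1$. Then there are $t_x\in[0,1]$ and $a_x\in S$, for $x\in S$, such that
\begin{equation}\label{eq:alias}
w=\sum_{x\in S}\big(t_x\,\delta_x+(1-t_x)\,\delta_{a_x}\big).
\end{equation}
\end{lemma}

\begin{proof}
If $S=\{x\}$, take $t_x=1$ and $a_x=x$. Otherwise, since the average is $1$, there are distinct $x,a\in S$ with $w(x)\le1\le w(a)$. Put $t_x=w(x)$ and $a_x=a$. The function $w-t_x\delta_x-(1-t_x)\delta_a$ is nonnegative, vanishes at $x$, and sums to $|S|-1$. Apply induction to its restriction to $S\setminus\{x\}$.
\end{proof}

\begin{theorem}[Exact universality]\label{thm:main}
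Let $p$ be any probability distribution over $\{0,1\}^n$. For every $m\ge n$, and in particular for $m=n+1$, some IQP circuit with $m$ hidden and $n$ visible qubits has output distribution exactly $p$.
\end{theorem}

\begin{proof}
Extra hidden qubits can be left idle, so let $m=n$. Apply Lemma~\ref{lem:alias} to $w=2^np$ on $S=\{0,1\}^n$, and define the phases by
\begin{equation}\label{eq:phases}
e^{i\theta_{x,y}}=\sqrt{t_x}\,(-1)^{x\cdot y}+i\sqrt{1-t_x}\,(-1)^{a_x\cdot y}.
\end{equation}
This is possible because the right-hand side has squared modulus $t_x+(1-t_x)=1$. Since $H^{\otimes n}$ maps $2^{-n/2}\sum_y(-1)^{b\cdot y}\ket{y}$ to $\ket{b}$, Eq.~\eqref{eq:state} becomes
\begin{equation}\label{eq:output}
\ket{\Psi_\theta}=\frac{1}{\sqrt{2^n}}\sum_x\big(H^{\otimes n}\ket{x}\big)\otimes\big(\sqrt{t_x}\,\ket{x}+i\sqrt{1-t_x}\,\ket{a_x}\big).
\end{equation}
The hidden states $H^{\otimes n}\ket{x}$ are orthonormal, so for every $b\in\{0,1\}^n$,
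\[
q_\theta(b)=\frac1{2^n}\sum_x\Big|\sqrt{t_x}\,\delta_x(b)+i\sqrt{1-t_x}\,\delta_{a_x}(b)\Big|^2
=\frac1{2^n}\sum_x\big(t_x\,\delta_x(b)+(1-t_x)\,\delta_{a_x}(b)\big)=p(b).\qedhere
\]
\end{proof}

The proof of the theorem of Ref.~\cite{Note} is now complete, and nothing below is needed for it.

\subsection{Comparison with the earlier proof}

On the classical side, Lemmas~4 and~5 of Ref.~\cite{Note} sort the probabilities, fill an allocation matrix column by column, check that no row receives more than three entries, and then split each row in two. The induction in Lemma~\ref{lem:alias} replaces all of this. It allows an outcome that has given away mass to be treated later as a light outcome, so rows with three entries never arise. The splitting step disappears, and with it the $(n+1)$st hidden qubit. Equation~\eqref{eq:alias} writes any distribution on $N$ points as a uniform mixture of $N$ distributions with at most two outcomes, which is the decomposition asked for in Ref.~\cite[Sec.~III\,C]{Note}.

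On the quantum side, Lemma~3 of Ref.~\cite{Note} shows that suitable superpositions of two $X$-basis states have amplitudes of equal magnitude. It reduces to one qubit by a case distinction, a qubit swap, and a controlled unitary that is shown to be a permutation matrix. We use the same superpositions, but write them with one real and one imaginary coefficient. The equality of magnitudes can then be read off from Eq.~\eqref{eq:phases}, and no reduction is needed. Finally, the output state \eqref{eq:output} is explicit, so the Born rule takes the place of the reduced density matrix computed in Lemma~2 of Ref.~\cite{Note}.

\subsection{Remark on optimality}

Ref.~\cite{Note} also asks for the least number of hidden qubits that gives universality. Theorem~\ref{thm:main} is within one qubit of it.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $n\ge1$. If every distribution over $\{0,1\}^n$ is the output distribution of an IQP circuit with $m$ hidden qubits, then $m\ge n-1$.
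\end{proposition}

\begin{proof}
For a function $f$ on $\{0,1\}^n$, define $\hat f$ by $f(y)=\sum_b\hat f(b)(-1)^{b\cdot y}$. Given a table $\theta$, put $f_x(y)=e^{i\theta_{x,y}}$. Then Eq.~\eqref{eq:state} reads $\ket{\Psi_\theta}=2^{-m/2}\sum_x(H^{\otimes m}\ket{x})\otimes\sum_b\hat f_x(b)\ket{b}$, so
\begin{equation}\label{eq:mixture}
q_\theta(b)=2^{-m}\sum_x|\hat f_x(b)|^2,
\end{equation}
and $\sum_b|\hat f_x(b)|^2=1$ for each $x$ by Parseval's identity.

Let $O$ be the set of the $2^{n-1}$ strings of odd weight, let $r$ be any distribution on $O$, and let $\varepsilon=2^{-m-1}$. By assumption, $q_\theta=(1-\varepsilon)\delta_0+\varepsilon r$ for some $\theta$. By Eq.~\eqref{eq:mixture}, every $\hat f_x$ vanishes outside $\{0\}\cup O$. Moreover, $\hat f_x(0)\ne0$ for every $x$, since otherwise $q_\theta(0)\le1-2^{-m}<1-\varepsilon$.

Fix $x$ and write $f_x=c+h$ with $c=\hat f_x(0)$. As $\hat h$ is supported on $O$, flipping all bits of $y$ changes the sign of $h(y)$. Thus $|c+h(y)|=|c-h(y)|=1$, which gives
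\[
\operatorname{Re}\big(\bar c\,h(y)\big)=0,\qquad |h(y)|^2=1-|c|^2 .
\]
Since $c\neq0$, it follows that $h(y)=\pm\lambda_x$, where $\lambda_x=i(c/|c|)\sqrt{1-|c|^2}$. In other words, $h=\lambda_xs_x$ for some $s_x\colon\{0,1\}^n\to\{\pm1\}$. Equation~\eqref{eq:mixture} now yields
\[
\varepsilon\,r(b)=2^{-m}\sum_x|\lambda_x|^2\,\hat s_x(b)^2\qquad(b\in O).
\]
So $r$ lies in the span of at most $2^m$ of the finitely many vectors $(\hat s(b)^2)_{b\in O}$, where $s$ ranges over all $\pm1$-valued functions. Since $r$ was arbitrary, finitely many linear subspaces of dimension at most $2^m$ cover the probability simplex of $\mathbb{R}^O$, and by scaling they cover the nonnegative orthant. The orthant has positive volume, so $2^m\ge|O|=2^{n-1}$.
\end{proof}

For fixed $m$ and $n$, the distributions $q_\theta$ form a compact set. Hence, when $m<n-1$, some targets cannot even be approximated arbitrarily well.

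\section{Discussion}\label{s:discussion}

The circuit of Theorem~\ref{thm:main} runs the alias sampler: the hidden register supplies a uniformly random string $x$, and the visible register returns $x$ with probability $t_x$ and $a_x$ otherwise. Alias tables have been used for quantum state preparation by Babbush \emph{et al.}\ \cite{Babbush}, who make this choice with a comparator and controlled swaps. Equation~\eqref{eq:phases} shows that one diagonal layer between Hadamard layers can make it exactly. As in Ref.~\cite{Note}, the circuit has exponentially many gates in general, so the result concerns expressivity only.

The least number of hidden qubits needed for universality is either $n-1$ or $n$. For $n=2$ it is $n-1$, since one hidden qubit suffices in that case \cite{Kernel}. We do not know which value is correct for larger $n$.

\end{document}
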